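\documentclass[onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sm}{softmax}
\DeclareMathOperator{\Att}{Att}
\DeclareMathOperator{\Mix}{Mix}
\DeclareMathOperator{\FF}{FF}
\DeclareMathOperator{\fat}{fat}

\begin{document}
\title{On Head Rank and the Sample Complexity of Deep Transformers}
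\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the rank of the attention heads governs the generalization error of a deep Transformer. The model has $L$ layers of $H$ softmax heads with query--key rank $r$, residual connections, and feed-forward blocks with a smooth activation. Its weights are constrained only in spectral norm. For fixed depth and norm bound, we prove that the Rademacher complexity on $n$ samples is at most $\sqrt{\min\{Hr,r^L\}/n}$ up to powers of $\log n$, whatever the embedding dimension, feed-forward width and sequence length. We prove a matching lower bound whenever the embedding dimension and $n$ are at least $\min\{Hr,r^L\}$. Hence a small head rank guarantees generalization for any number of heads, but ranks multiply across layers. When ranks and head counts vary between layers, the sample complexity is given by the number of leaves of an explicit tree. If normalization layers are added and the embedding dimension is $d=Hr$, it becomes $d$ up to logarithms, whereas earlier bounds give $d^2$.
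\end{abstract}

\section{Introduction}

A Transformer \cite{Vaswani} divides each attention layer into heads, and each head compares tokens through a query--key matrix of rank at most $r$. This rank is fixed by the architecture. Larger models usually have more heads of about the same rank, so their heads have low rank even though their full weight matrices do not. We ask what this structure contributes to generalization.

For feed-forward networks, norm-based bounds usually supplement the spectral norm with a second norm that grows with the width \cite{BFT,Golowich}. Vardi et al.\ \cite{Vardi} showed that spectral norms alone cannot give a width-independent bound for ReLU networks. They also showed that spectral norms suffice for one hidden layer with certain analytic activations, and for deeper networks with power activations.

For Transformers, Edelman et al.\ \cite{Edelman} proved a bound in terms of $(2,1)$-norms that is logarithmic in the sequence length. Trauger and Tewari \cite{Trauger} removed the length under $\ell_1$-type constraints. Truong \cite{Truong}, whose work is our starting point, introduced rank into this analysis. That paper covers a rank-$r$ query--key matrix in dimension $d$ with entropy of order $rd$ and derives a bound of order $1/\sqrt n$ for one layer. Its bound grows linearly with the number of heads, and it leaves the multi-layer analysis open. It is thus natural to ask whether the head rank can replace both the dimension and the number of heads, and how the ranks of different layers combine.

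We answer both questions for smooth activations and any fixed depth. Let layer $\ell$ have $H_\ell$ heads of rank $r_\ell$. Starting from the output, define
\begin{equation}\label{eq:Gamma}
\Gamma_{L+1}=1,\qquad
\Gamma_\ell=\Gamma_{\ell+1}+(r_\ell-1)\min\{H_\ell,\Gamma_{\ell+1}\},\qquad \Gamma=\Gamma_1 .
\end{equation}
Our results are the following.
\begin{itemize}
\item Under spectral norm constraints alone, the Rademacher complexity is at most $\sqrt{\Gamma/n}$ times a polynomial in the norm bound and $\log n$ (Theorem~\ref{thm:upper}). No dimension, width or sequence length appears, even inside a logarithm. For identical layers, $\Gamma$ is of order $\min\{Hr,r^L\}$.
\item A lower bound of order $\sqrt{\Gamma/n}$ holds for every profile of ranks and head counts, provided $d,n\ge\Gamma$ (Theorem~\ref{thm:lower}). In particular, the power $r^L$ is necessary. It also follows that, at bounded norms, no number of additional heads can make up for a loss of rank or of one layer (Corollary~\ref{cor:sep}).
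\item Normalization changes the answer. In the usual configuration $d=Hr$, a normalized Transformer has sample complexity $d$ up to logarithms, for every head rank (Theorem~\ref{thm:norm}).
\end{itemize}

Several recent papers study rank and generalization. Pinto et al.\ \cite{Pinto} and Ledent et al.\ \cite{Ledent} give width-dependent bounds for feed-forward networks in which ranks do not multiply across all layers; see also \cite{FrobOp}. Li et al.\ \cite{Li} and Sakai and Imaizumi \cite{Sakai} treat deep Transformers through ranks or Schatten norms of entire weight matrices. Zucker et al.\ \cite{Zucker} obtain dimension-dependent minimax bounds for multi-head interaction models, and Yang et al.\ \cite{Yang} bound the VC dimension of hard-attention Transformers by their depth and parameter count. On expressivity, Amsel et al.\ \cite{Amsel} separate high-rank heads from many low-rank heads in one layer. In our setting the stacked weight matrices may all have full rank, and the number of heads is unlimited.

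Our main tool is a bound for sums over arbitrarily many heads (Theorem~\ref{thm:sum}). We approximate each head with an error proportional to its own activity on each token, and the spectral constraints bound the total squared activity. This builds on the treatment of smooth losses by Srebro et al.\ \cite{SST} and on chaining for squares of functions \cite{GMPT}. The passage from random averages to uniform covers through the fat-shattering dimension also comes from \cite{SST}.

\section{Background}

\subsection{Matrix Norms}
We write $\|W\|_{2\to2}$ for the spectral norm, $\|W\|_F$ for the Frobenius norm, and $[m]=\{1,\dots,m\}$. For a sequence $Z=(z_1,\dots,z_T)$ of vectors, $\|Z\|_{2,\infty}=\max_t\|z_t\|_2$. Functions on a finite set $\Omega$ are identified with vectors in $\bbR^\Omega$. Products of such functions and inequalities between them are pointwise.

The letters $C,c_0$ denote positive universal constants, and $C_L,c_L$ denote positive constants that depend only on the depth $L$. Their values may change between occurrences.

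\subsection{Generalization and Rademacher Complexity}
With independent uniform signs $\epsilon_i$, let
\[
\calR_n(\calF)=\sup_{X_1,\dots,X_n}\frac1n\,\bbE\sup_{f\in\calF}\sum_{i=1}^n\epsilon_if(X_i).
\]
Consider a loss with values in $[0,1]$ that is $1$-Lipschitz in the prediction. With probability at least $1-\delta$, the risk of every $f\in\calF$ exceeds its empirical risk by at most $2\calR_n(\calF)+\sqrt{\log(1/\delta)/(2n)}$ \cite{Mohri}.

The class $\calF$ \emph{$\gamma$-shatters} $X_1,\dots,X_M$ if there are thresholds $b_j$ such that each sign vector $\epsilon$ admits an $f\in\calF$ with $\epsilon_j(f(X_j)-b_j)\ge\gamma$ for all $j$. The largest such $M$ is $\fat_\gamma(\calF)$. If $M$ points are $\gamma$-shattered, then
\begin{equation}\label{eq:shatter}
\calR_n(\calF)\ge\frac\gamma2\min\big\{1,\sqrt{M/n}\big\}.
\end{equation}
Indeed, take $M'=\min\{M,n\}$ of the points, repeat each at least $n/(2M')$ times, and use $\bbE|\epsilon_1+\dots+\epsilon_m|\ge\sqrt{m/2}$.

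\subsection{Covering Numbers}
For $\calG\subseteq\bbR^\Omega$, let $\calN_\infty(\calG,\eps)$ be the least size of a set $\calC\subseteq\bbR^\Omega$ such that every $f\in\calG$ has some $\tilde f\in\calC$ with $\|f-\tilde f\|_\infty\le\eps$. Define $\calN_2\le\calN_\infty$ in the same way using the root mean square distance.

If $\calG\subseteq[-1,1]^\Omega$, $|\Omega|\le N$ and $0<\eps<1$, the theorems of Alon et al.\ \cite{Alon} and of Mendelson and Vershynin \cite{MV} give, respectively,
\begin{align}
\log\calN_\infty(\calG,\eps)&\le C\big(1+\fat_{c_0\eps}(\calG)\big)\log^2(2N/\eps),\label{eq:alon}\\
\log\calN_2(\calG,\eps)&\le C\fat_{c_0\eps}(\calG)\log(2/\eps).\label{eq:mv}
\end{align}
We also use Dudley's integral in the following form \cite{SST}. If $\calG\subseteq[-b,b]^n$ and $0\le a\le b$, then
\begin{equation}\label{eq:dudley}
\frac1n\bbE\sup_{f\in\calG}\sum_i\epsilon_if(i)\le4a+\frac{12}{\sqrt n}\int_a^b\sqrt{\log\calN_2(\calG,\eps)}\,d\eps .
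\end{equation}

\subsection{Self-Attention and Transformers}\label{sec:model}
An input is a sequence $X=(x_1,\dots,x_T)$ in $\bbR^d$ with $\|X\|_{2,\infty}\le1$. In layer $\ell$, head $h\in[H_\ell]$ has matrices
\[
Q_h,K_h\in\bbR^{r_\ell\times d},\qquad V_h\in\bbR^{k\times d},\qquad O_h\in\bbR^{d\times k}.
\]
Its query--key matrix $Q_h^\top K_h$ has rank at most $r_\ell$. The value dimension $k\ge1$ is arbitrary. As in standard implementations, $W_Q,W_K,W_V$ are obtained by stacking the $Q_h,K_h,V_h$ vertically, and $W_O=[O_1,\dots,O_{H_\ell}]$.

For an array of scores $S=(S^h_{ts})$, define
\[
\Mix_S(Z)_t=\sum_hO_h\sum_{s=1}^T\sm(S^h_{t\cdot})_s\,V_hz_s .
\]
The attention and feed-forward branches are
\[
\Att(Z)=\Mix_{S(Z)}(Z),\quad S^h_{ts}(Z)=\ip{Q_hz_t}{K_hz_s},\qquad
\FF(Z)_t=W_2\,\sigma(W_1z_t).
\]
The activation $\sigma$ acts coordinatewise, and the hidden width is arbitrary. A layer performs the update $Z\leftarrow Z+\Att(Z)$ followed by $Z\leftarrow Z+\FF(Z)$. Starting from $Z=X$, we apply $L$ layers and predict $f(X)=\ip{w}{z_1}$. The first token may depend on the data, like any other token.

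Fix $B\ge2$. We assume that $\sigma(0)=0$ and that both $\sigma$ and $\sigma'$ are $B$-Lipschitz. This holds for GELU, SiLU and $\tanh$. From now on, $\calF$ is the class of all such predictors for which $\|w\|_2\le B$ and the matrices $W_Q,W_K,W_V,W_O,W_1,W_2$ of every layer have spectral norm at most $B$.

\section{Rank-Dependent Covering Number Bounds for Learned Representations}

Hidden tokens cannot be covered in Euclidean norm without paying for their dimension. We therefore track only their scalar projections. Throughout this section $N\ge4$ and $|\Omega|\le N$. For a bounded set $\calG\subseteq\bbR^\Omega$ and a standard Gaussian vector $g\in\bbR^\Omega$, put
\[
\kappa(\calG)=\sup_{\|c\|_2\le1}\bbE\sup_{f\in\calG}|\ip{g}{cf}| .
\]
For a set $\calZ$ of maps $z:\Omega\to\bbR^d$, put
\[
\kappa(\calZ)=\kappa\big(\{\ip{w}{z(\cdot)}:z\in\calZ,\ \|w\|_2\le1\}\big).
\]
The functional $\kappa$ is monotone, homogeneous, and subadditive under sums of classes. The next two lemmas are proved in Appendix~\ref{app:kappa}.

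\begin{lemma}\label{lem:calc}
(a) If $\phi:\bbR\to\bbR$ is $a$-Lipschitz and $\phi(0)=0$, then $\kappa(\phi\circ\calG)\le2a\kappa(\calG)$.

(b) Let $P\in\bbR^{\Omega'\times\Omega}$ be a fixed matrix whose row $\omega'$ has $\ell_1$ norm at most $\rho(\omega')$. For every $c\in\bbR^{\Omega'}$,
\[
\Big(\bbE\sup_{f\in\calG}\ip{g}{c\,Pf}^2\Big)^{1/2}\le2\kappa(\calG)\|c\rho\|_2 .
\]
In particular, $\kappa(P\calG)\le2\|\rho\|_\infty\kappa(\calG)$.
\end{lemma}

Call $\calC$ a \emph{shrinking $\eps$-cover} of $\calG$ if every $f\in\calG$ has some $\tilde f\in\calC$ with $|f-\tilde f|\le\eps$ and $|\tilde f|\le|f|$.

\begin{lemma}\label{lem:cover}
For every $\eps>0$, the class $\calG$ has a shrinking $\eps$-cover $\calC$ with
\[
\log|\calC|\le C\,\frac{\kappa(\calG)^2\log^2N}{\eps^2}.
\]
\end{lemma}

\subsection{Covering Numbers under Rank Constraints}
We first bound the complexity of the scores of one head. The representation on which the head acts may itself be learned.

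\begin{theorem}\label{thm:scores}
Suppose that $\|z(\omega)\|_2\le R$ for all $z\in\calZ$ and $\omega\in\Omega$.

(a) The class $\calG=\{\|Wz(\cdot)\|_2:z\in\calZ,\ \|W\|_F\le F\}$ satisfies $\kappa(\calG)\le3F\kappa(\calZ)$.

(b) Let $\Omega'\subseteq\Omega^2$ with $|\Omega'|\le N$. Let $\calS$ consist of the functions $(\omega,\omega')\mapsto\ip{Qz(\omega)}{Kz(\omega')}$ on $\Omega'$, where $z\in\calZ$ and $Q,K\in\bbR^{r\times d}$ have spectral norm at most $B$. Then $\calS$ has a shrinking $\eps$-cover $\calC$ with
\[
\log|\calC|\le CB^4R^2\,\frac{r\,\kappa(\calZ)^2\log^2N}{\eps^2}.
\]
\end{theorem}

\begin{remark}
The proof uses $r$ only through the inequalities $\|Q\|_F,\|K\|_F\le B\sqrt r$. All our upper bounds therefore remain valid for heads of larger dimension whose effective rank, in this sense, is at most $r$.
\end{remark}

\begin{proof}
For a standard Gaussian vector $\zeta$,
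\[
\|Wz\|_2=\sqrt{\pi/2}\;\bbE_\zeta|\ip{W^\top\zeta}{z}|,\qquad \bbE\|W^\top\zeta\|_2\le\|W\|_F .
\]
Hence $\kappa(\calG)$ is at most $\sqrt{\pi/2}\,F$ times the value of $\kappa$ on $\{|\ip{w}{z(\cdot)}|:z\in\calZ,\|w\|_2\le1\}$. Lemma~\ref{lem:calc}(a) proves (a).

For (b), consider the maps $(\omega,\omega')\mapsto(z(\omega),z(\omega'))\in\bbR^{2d}$. By Lemma~\ref{lem:calc}(b), they form a class with $\kappa\le4\kappa(\calZ)$. Apply (a) to $W=[Q,\pm K]$, whose Frobenius norm is at most $B\sqrt{2r}$, and use
\[
4\ip{Qz}{Kz'}=\|Qz+Kz'\|_2^2-\|Qz-Kz'\|_2^2 .
\]
Both norms lie in $[0,2BR]$, where squaring is $4BR$-Lipschitz. Lemma~\ref{lem:calc}(a) gives $\kappa(\calS)\le CB^2R\sqrt r\,\kappa(\calZ)$, and Lemma~\ref{lem:cover} supplies the cover.
\end{proof}

\subsection{Sums with Arbitrarily Many Terms}
For a sum of $H$ terms with coefficients of unit Euclidean norm, the triangle inequality loses a factor $\sqrt H$. The next result avoids this loss when each term can be approximated relative to an envelope.

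\begin{theorem}\label{thm:sum}
Let $q\ge1$, and let $\calY$ be a set of pairs $(y,\rho)$ of functions on $\Omega$ with $|y|\le\rho$. Suppose that for each $0<\eps<1$ there is a set $\calC_\eps$, with $\log|\calC_\eps|\le q^2/\eps^2$, such that every $(y,\rho)\in\calY$ has some $\tilde y\in\calC_\eps$ satisfying
\begin{equation}\label{eq:relative}
|y-\tilde y|\le\eps\rho .
\end{equation}
Let $\calG$ consist of all finite sums $\sum_h\lambda_hy_h$ such that $(y_h,\rho_h)\in\calY$, $\sum_h\lambda_h^2\le B^2$ and $\sum_h\rho_h^2\le D^2$. Then
\[
\kappa(\calG)\le CBDq\log N .
\]
\end{theorem}

\begin{proof}
Fix $c$ with $\|c\|_2\le1$. Set $J=\lceil\frac12\log_2N\rceil$ and $\calC_1=\{0\}$, so that \eqref{eq:relative} also holds for $\eps=1$. For $j\in[J]$, define
\[
U_j=\max_{v\in\calC_{2^{-j}},\ v'\in\calC_{2^{1-j}}}\frac{|\ip{g}{c(v-v')}|}{\|c(v-v')\|_2},
\]
with $0/0=0$. Each nonzero ratio is the absolute value of a standard Gaussian variable. Therefore
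\[
\bbE U_j\le\sqrt{2\log\big(2|\calC_{2^{-j}}||\calC_{2^{1-j}}|\big)}\le2^{j+1}q .
\]

Given $(y,\rho)\in\calY$, let $y^{(j)}$ be its approximation at scale $2^{-j}$. Then
\[
y^{(0)}=0,\qquad|y^{(j)}-y^{(j-1)}|\le3\cdot2^{-j}\rho,\qquad|y-y^{(J)}|\le2^{-J}\rho .
\]
Summing the increments gives
\begin{equation}\label{eq:selfnorm}
|\ip{g}{cy}|\le U\|c\rho\|_2,\qquad U=3\sum_{j=1}^J2^{-j}U_j+2^{-J}\|g\|_2 .
\end{equation}
The random variable $U$ does not depend on $(y,\rho)$, and $\bbE U\le6qJ+1$. By \eqref{eq:selfnorm} and the Cauchy--Schwarz inequality, every sum in $\calG$ satisfies
\[
\Big|\sum_h\lambda_h\ip{g}{cy_h}\Big|\le BU\Big(\sum_\omega c(\omega)^2\sum_h\rho_h(\omega)^2\Big)^{1/2}\le BDU .
\]
Taking expectations proves the theorem.
\end{proof}

\section{Softmax Sensitivity}\label{sec:sens}

We need perturbation estimates that are uniform in the number of heads and the sequence length. Let $u=(1/T,\dots,1/T)$.

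\begin{lemma}\label{lem:softmax}
Let $a,b\in\bbR^T$ satisfy $\|a\|_\infty,\|b\|_\infty\le\varsigma$, and let $v_1,\dots,v_T$ be vectors of norm at most $D$. Then $\|\sm(a)-u\|_1\le\varsigma$, and
\[
\Big\|\sum_s\big(\sm(a)-\sm(b)\big)_sv_s\Big\|_2\le2\|a-b\|_\infty\Big(\frac1T\sum_s\|v_s\|_2+D\varsigma\Big).
\]
\end{lemma}

\begin{proof}
Put $\Delta=a-b$ and $p(\theta)=\sm(b+\theta\Delta)$ for $\theta\in[0,1]$. Then $\dot p_s=p_s(\Delta_s-\ip{p}{\Delta})$. A mean absolute deviation is at most a standard deviation, so $\|\dot p\|_1\le\|\Delta\|_\infty$. Taking $b=0$ proves the first claim.

For the second claim, we have $|\dot p_s|\le2\|\Delta\|_\infty p_s$. The first claim gives $\sum_sp_s\|v_s\|_2\le T^{-1}\sum_s\|v_s\|_2+D\varsigma$. It remains to integrate over $\theta$.
\end{proof}

For a score array, let $\|S\|_\infty$ be its largest absolute entry, and let
\[
\|S\|_*=\max_t\Big(\sum_h\max_s|S^h_{ts}|^2\Big)^{1/2}.
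\]

\begin{lemma}\label{lem:att}
Let $\|Z\|_{2,\infty},\|Z'\|_{2,\infty}\le R$ and $\beta=B^2R^2$. Let $S,S'$ be score arrays with $\|S\|_*,\|S'\|_*\le\beta$. Then
\begin{align}
\|S(Z)\|_*&\le\beta,\qquad\|S(Z)-S(Z')\|_\infty\le2B^2R\|Z-Z'\|_{2,\infty},\label{eq:a}\\
\|\Mix_S(Z)\|_{2,\infty}&\le(1+\beta)\|W_O\|_{2\to2}\|W_V\|_{2\to2}\|Z\|_{2,\infty},\label{eq:b}\\
\|\Mix_S(Z)-\Mix_{S'}(Z)\|_{2,\infty}&\le2B^2R(1+2\beta)\|S-S'\|_\infty .\label{eq:c}
\end{align}
\end{lemma}

\begin{proof}
We have $|S^h_{ts}(Z)|\le BR\|Q_hz_t\|_2$ and $\sum_h\|Q_hz_t\|_2^2\le B^2R^2$. Together with bilinearity, this gives \eqref{eq:a}.

For \eqref{eq:b}, write each attention vector as $u$ plus its deviation from $u$. Before multiplication by $W_O$, the uniform parts stack to $W_V(T^{-1}\sum_sz_s)$. By Lemma~\ref{lem:softmax}, the remaining part of head $h$ has norm at most $\max_s|S^h_{ts}|\,\|W_V\|_{2\to2}\|Z\|_{2,\infty}$. Take the Euclidean norm over $h$.

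For \eqref{eq:c}, apply Lemma~\ref{lem:softmax} to each head with $v_s=V_hz_s$, $D=BR$ and $\varsigma=\max_s|S^h_{ts}|+\max_s|S'^h_{ts}|$. Take the Euclidean norm over $h$, using
\begin{equation}\label{eq:values}
\sum_h\Big(\frac1T\sum_s\|V_hz_s\|_2\Big)^2\le\frac1T\sum_s\|W_Vz_s\|_2^2\le B^2R^2 .
\end{equation}
Multiplication by $W_O$ contributes the last factor $B$.
\end{proof}

Define
\[
R_1=1,\qquad\beta_\ell=B^2R_\ell^2,\qquad R_{\ell+1}=(1+B^3)\big(1+B^2(1+\beta_\ell)\big)R_\ell .
\]
These numbers are at most $B^{C_L}$. Call a score array for layer $\ell$ \emph{admissible} if $\|S\|_*\le\beta_\ell$. The branch $\FF$ is $B^3$-Lipschitz and vanishes at zero, and $\Mix_S(Z)$ is linear in each of $Z,W_V,W_O$. Lemma~\ref{lem:att} therefore has the following consequences.
\begin{itemize}
\item The input to layer $\ell$ has norm at most $R_\ell$. This remains true if any attention branches are replaced by $\Mix_S$ with admissible arrays $S$.
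\item On sequences of norm at most $R_\ell$, layer $\ell$ is $B^{C_L}$-Lipschitz for $\|\cdot\|_{2,\infty}$.
\item The prediction is bounded by $B^{C_L}$ and is $B^{C_L}$-Lipschitz in each weight matrix for the spectral norm.
\end{itemize}

The last lemma of this section disposes of very long inputs. Its proof, in Appendix~\ref{app:length}, is a self-normalized importance sampling estimate.

\begin{lemma}\label{lem:length}
Write $\calF_T$ for the class $\calF$ on inputs of length $T$, and let $T_0=\lceil n^2e^{16\beta_L}\rceil$. For every $T>T_0$,
\[
\calR_n(\calF_T)\le\calR_n(\calF_{T_0})+B^{C_L}/\sqrt n .
\]
\end{lemma}

\section{Rank-Dependent Generalization Error Bounds for Multi-Layer Transformers}

\subsection{Single Layer, Multiple Heads}
Fix $n$ input sequences, and set $\Omega=[n]\times[T]$ and $N=4nT^2$. A hidden state on the sample is a map $(i,t)\mapsto z_{it}$. For a set $\calZ$ of hidden states, $\Att(\calZ)$ denotes all outputs of the attention branch as the state and the weights vary. The sets $\Mix_S(\calZ)$ and $\FF(\calZ)$ are defined likewise. Here $S$ specifies one score array for each input sequence, and its norms include a maximum over $i$.

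\begin{theorem}\label{thm:layer}
Let $R,\kappa_0\ge1$. Suppose that all tokens in $\calZ$ have norm at most $R$ and that $\kappa(\calZ)\le\kappa_0$. For any number of heads of rank $r$, and any fixed $S$ with $\|S\|_*\le B^2R^2$,
\begin{align}
\kappa(\Att(\calZ))&\le(BR)^C\sqrt r\,\kappa_0\log^2N,\label{eq:free}\\
\kappa(\Mix_S(\calZ))&\le(BR)^C\kappa_0,\label{eq:frozen}\\
\kappa(\FF(\calZ))&\le(BR)^C\kappa_0\log^2N.\label{eq:ff}
\end{align}
\end{theorem}

\begin{proof}
Let $\beta=B^2R^2$ and $\calL=\{\ip{v}{z(\cdot)}:z\in\calZ,\|v\|_2\le B\}$. Then $\kappa(\calL)\le B\kappa_0$, and members of $\calL$ are bounded by $BR$.

Given $\|w\|_2\le1$, write $O_h^\top w=\lambda_he_h$ with $e_h$ a unit vector, and put $\xi_h(i,s)=\ip{e_h}{V_hz_{is}}$. Thus $\xi_h\in\calL$ and $\sum_h\lambda_h^2\le B^2$. For any scores $S$,
\begin{equation}\label{eq:decomp}
\ip{w}{\Mix_S(Z)_{it}}=\frac1T\sum_s\ip{W_V^\top W_O^\top w}{z_{is}}+\sum_h\lambda_hy_h(i,t),
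\end{equation}
where
\[
y_h(i,t)=\ip{\sm(S^h_{it\cdot})-u}{\xi_h(i,\cdot)} .
\]
By Lemma~\ref{lem:calc}(b), the first term of \eqref{eq:decomp} contributes at most $2B^2\kappa_0$ to $\kappa$. We bound the second term in two ways.

\emph{Learned scores.} The scores of each head belong to the class $\calS$ of Theorem~\ref{thm:scores}(b), on the set of triples $(i,t,s)$. For $A\in\calS$ and $\xi\in\calL$, define
\[
y(i,t)=\ip{\sm(A_{it\cdot})-u}{\xi(i,\cdot)},\qquad
\rho(i,t)=\frac2T\sum_s|\xi(i,s)|+3BR\max_s|A_{its}| .
\]
Lemma~\ref{lem:softmax} gives $|y|\le\rho$. Round $A$ and $\xi$ to elements $\tilde A$ and $\tilde\xi$ of shrinking $\eps$-covers, and form $\tilde y$ from them. At each $(i,t)$,
\[
y-\tilde y=\ip{\sm(A)-\sm(\tilde A)}{\xi}+\ip{\sm(\tilde A)-u}{\xi-\tilde\xi}.
\]
Since $|\tilde A|\le|A|$, Lemma~\ref{lem:softmax} applies with $\varsigma=\max_s|A_{its}|$ and yields
\[
|y-\tilde y|\le2\eps\Big(\frac1T\sum_s|\xi(i,s)|+BR\varsigma\Big)+\eps\varsigma\le\eps\rho .
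\]
By Lemma~\ref{lem:cover} and Theorem~\ref{thm:scores}, the pairs $(y,\rho)$ thus satisfy the hypothesis of Theorem~\ref{thm:sum} with $q=CB^2R\sqrt r\,\kappa_0\log N$. For the heads of any one network, \eqref{eq:a} and \eqref{eq:values} give
\[
\Big(\sum_h\rho_h^2\Big)^{1/2}\le2BR+3BR\beta .
\]
Theorem~\ref{thm:sum} now proves \eqref{eq:free}.

\emph{Fixed scores.} In this case $y_h=P_h\xi_h$ for a fixed matrix $P_h$. Its row $(i,t)$ has $\ell_1$ norm at most $\varsigma_h(i,t)=\max_s|S^h_{its}|$, and $\sum_h\varsigma_h^2\le\beta^2$. For $\|c\|_2\le1$, the Cauchy--Schwarz inequality, Jensen's inequality and Lemma~\ref{lem:calc}(b) give
\begin{align*}
\bbE\sup\Big|\sum_h\lambda_h\ip{g}{cy_h}\Big|
&\le B\Big(\sum_h\bbE\sup_{\xi\in\calL}\ip{g}{c\,P_h\xi}^2\Big)^{1/2}\\
&\le2B^2\kappa_0\Big(\sum_h\|c\varsigma_h\|_2^2\Big)^{1/2}\le2B^2\beta\kappa_0 .
\end{align*}
This proves \eqref{eq:frozen}.

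\emph{Feed-forward branch.} Let $\psi(x)=\sigma(x)-\sigma'(0)x$, so that $|\psi'(x)|\le B|x|$. With $\lambda=W_2^\top w$ and $\xi_j=(W_1z)_j\in\calL$,
\[
\ip{w}{W_2\sigma(W_1z)}=\sigma'(0)\ip{W_1^\top W_2^\top w}{z}+\sum_j\lambda_j\psi(\xi_j).
\]
The linear term contributes at most $B^3\kappa_0$. Give $y=\psi(\xi)$ the envelope $\rho=B^2R|\xi|$. Then $|y|\le\rho$, and a shrinking $\eps$-approximation $\tilde\xi$ satisfies $|\psi(\xi)-\psi(\tilde\xi)|\le B|\xi|\eps\le\eps\rho$. Moreover, $\|\lambda\|_2\le B$ and $\sum_j\rho_j^2\le(B^3R^2)^2$. Theorem~\ref{thm:sum} with $q=CB\kappa_0\log N$ proves \eqref{eq:ff}.
\end{proof}

\subsection{Multiple Layers}
We can now state the main upper bound.

\begin{theorem}\label{thm:upper}
Let $\calF$ be the class of Section~\ref{sec:model}, and let $\Gamma$ be given by \eqref{eq:Gamma}. For all $n,T,d,k$ and all feed-forward widths,
\[
\calR_n(\calF)\le\big(B\log(3n)\big)^{C_L}\sqrt{\frac\Gamma n}.
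\]
\end{theorem}

\begin{remark}\label{rem:uniform}
Suppose that $H_\ell=H$ and $r_\ell=r$ for all $\ell$. Then
\[
\min\{Hr,r^L\}\le\Gamma\le L\min\{Hr,r^L\}.
\]
Indeed, each step of \eqref{eq:Gamma} multiplies by at most $r$ and adds at most $(r-1)H$. Conversely, either every step multiplies by exactly $r$, or some $\Gamma_{\ell+1}$ exceeds $H$, in which case $\Gamma_\ell\ge Hr$.
\end{remark}

\begin{proof}
Write $a\lesssim b$ for $a\le(B\log(3n))^{C_L}b$. By Lemma~\ref{lem:length} we may assume $T\le T_0$, so that $\log N\lesssim1$. Fix a sample. We will cover the scores of the layers in
\[
\calI=\{\ell:H_\ell<\Gamma_{\ell+1}\text{ and }r_\ell\ge2\}
\]
head by head, and apply \eqref{eq:free} to the other layers.

Put $\pi_\ell=\prod_{m<\ell,\,m\notin\calI}r_m$. If $\ell\notin\calI$, then $\Gamma_\ell=r_\ell\Gamma_{\ell+1}$. If $\ell\in\calI$, then $\Gamma_\ell=\Gamma_{\ell+1}+(r_\ell-1)H_\ell$. Unrolling the recursion gives
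\begin{equation}\label{eq:unroll}
\Gamma=\pi_{L+1}+\sum_{\ell\in\calI}(r_\ell-1)H_\ell\pi_\ell\ge\frac12\Big(\pi_{L+1}+\sum_{\ell\in\calI}r_\ell H_\ell\pi_\ell\Big).
\end{equation}

To \emph{freeze} a layer means to replace its attention branch on the sample by $\Mix_S$, for a fixed admissible $S$. Suppose that the layers of $\calI$ before $\ell$ have been frozen with given arrays. Let $\calZ_\ell$ be the set of resulting inputs to layer $\ell$ as all weights vary, with $\calZ_{L+1}$ denoting the final states. At the input,
\[
\kappa(\calZ_1)=\sup_{\|c\|_2\le1}\bbE\Big\|\sum_{i,t}g_{it}c_{it}x_{it}\Big\|_2\le1 .
\]
Apply Theorem~\ref{thm:layer} to each branch, and use subadditivity for the residual connections. This gives
\begin{equation}\label{eq:kappaell}
\kappa(\calZ_\ell)\lesssim\sqrt{\pi_\ell},\qquad1\le\ell\le L+1,
\end{equation}
uniformly over the frozen arrays.

Now fix $\eps>0$ and a network $f\in\calF$. Visit the layers $\ell\in\calI$ in increasing order. By \eqref{eq:kappaell} and Theorem~\ref{thm:scores}, the possible scores of one head of layer $\ell$ have a shrinking $\eps$-cover $\calC$ with $\log|\calC|\lesssim r_\ell\pi_\ell/\eps^2$. This cover depends on the arrays frozen earlier, but not otherwise on $f$. Compute the scores of layer $\ell$ in the partly frozen version of $f$. Round those of each head to $\calC$, and freeze the layer with the result. There are at most $|\calC|^{H_\ell}$ possible results.

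The rounded array is admissible because the cover is shrinking. By \eqref{eq:c}, rounding changes the output of the branch by at most $B^{C_L}\eps$, regardless of $H_\ell$. The later layers are not yet frozen, so the Lipschitz bounds of Section~\ref{sec:sens} show that each prediction changes by at most $B^{C_L}\eps$.

Once all layers of $\calI$ are frozen, \eqref{eq:kappaell} and Lemma~\ref{lem:cover} give an $\eps$-cover of the possible predictions whose logarithmic size is $\lesssim\pi_{L+1}/\eps^2$. Multiplying the numbers of choices and using \eqref{eq:unroll}, we obtain on the sample
\[
\log\calN_\infty\big(\calF,B^{C_L}\eps\big)\lesssim\frac1{\eps^2}\Big(\pi_{L+1}+\sum_{\ell\in\calI}H_\ell r_\ell\pi_\ell\Big)\le\frac{2\Gamma}{\eps^2}.
\]
Rescale $\eps$ and apply \eqref{eq:dudley} with $a=n^{-1/2}$ and $b=B^{C_L}$.
\end{proof}

Truong \cite{Truong} removes logarithms of the sample size by switching to a parameter count at fine scales. The same device applies here and gives the exact rate $1/\sqrt n$ for each architecture.

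\begin{corollary}\label{cor:nolog}
If the architecture has $p$ scalar parameters, then for all $n$ and $T$,
\[
\calR_n(\calF)\le\big(B\log(3p)\big)^{C_L}\sqrt{\Gamma/n}.
\]
\end{corollary}

\begin{proof}
If $M$ points are $\eps$-shattered, then \eqref{eq:shatter} and Theorem~\ref{thm:upper} with $n=M$ give $M\le4\Gamma\eps^{-2}(B\log(3M))^{C_L}$. Solving for $M$,
\[
\fat_\eps(\calF)\le\Gamma\eps^{-2}\big(B\log(3+\Gamma/\eps)\big)^{C_L}.
\]
Since $\Gamma\le p$, applying \eqref{eq:mv} to the rescaled class gives $\log\calN_2(\calF,\eps)\le\Gamma\eps^{-2}(B\log(3p))^{C_L}$ for $\eps\ge1/p$. For $\eps<1/p$, cover each ball of weights in its own norm by the usual volume argument. Lipschitz continuity in the weights gives $\log\calN_2(\calF,\eps)\le p\log(B^{C_L}/\eps)$. Integrate these two estimates in \eqref{eq:dudley} with $a=0$.
\end{proof}

\subsection{A Matching Lower Bound}
A head of rank $r$ can choose among $r$ signals written by earlier heads. Arranging heads in a tree turns this into a lookup table with $\Gamma$ entries.

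\begin{theorem}\label{thm:lower}
Let $T\ge2$ and $\gamma_L=(2L+2)^{-L-1}$. There are $M\ge\min\{\Gamma,d\}/(4L+4)$ inputs on which $\calF$ realizes every vector in $[-\gamma_L,\gamma_L]^M$. Consequently,
\[
\calR_n(\calF)\ge c_L\min\Big\{1,\sqrt{\frac{\min\{\Gamma,d\}}n}\Big\}.
\]
The construction uses norms at most one, scalar values, and zero feed-forward branches.
\end{theorem}

\begin{remark}
For identical layers with $d\ge\min\{Hr,r^L\}$, and in particular for $d=Hr$, this matches Theorem~\ref{thm:upper} by Remark~\ref{rem:uniform}. The obstruction also applies to every learning algorithm. With labels $\pm\gamma_L$, the absolute loss of a prediction clipped to $[-\gamma_L,\gamma_L]$ is $2\gamma_L$ times the error of a randomized classifier. The classical lower bound for agnostic classification \cite[Chapter~5]{AB} therefore gives worst-case excess risk of order $\gamma_L\min\{1,\sqrt{M/n}\}$.
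\end{remark}

\begin{proof}
Let $M=\lfloor\min\{\Gamma,d\}/(2L+2)\rfloor$. If $M=0$, one input suffices: set all branches to zero and vary $w$ in $f(X)=\ip{w}{x_1}$. Assume from now on that $M\ge1$.

\emph{The tree.} Start with a single node. For $\ell=L,L-1,\dots,1$, choose $\min\{H_\ell,\Gamma_{\ell+1}\}$ of the current leaves, label them $\ell$, and give each $r_\ell$ children. By \eqref{eq:Gamma}, there are $\Gamma_\ell$ leaves after step $\ell$. At most $H_\ell$ nodes have label $\ell$, and labels strictly decrease away from the root. Retain $M$ leaves and their ancestors. This leaves at most $(L+1)M\le d/2$ nodes.

\emph{The weights.} Assign to each node $v$ an address vector $a_v$ and a message vector $m_v$, all orthonormal in $\bbR^d$. Give each leaf $j$ a parameter $\theta_j\in[-1,1]$. Set $b_j=\theta_ja_j$ for leaves and $b_v=m_v$ for internal nodes.

An internal node $v$ with label $\ell$ receives one head in layer $\ell$. For each child $v'$ of $v$, its query matrix has the row $b_{v'}^\top$, and its key matrix has the row $a_{v'}^\top$ in the same position. Its value matrix has first row $a_v^\top$, and its output matrix has first column $m_v$. The readout is $w=b_{\rm root}$, and all remaining weights are zero.

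In each layer, the rows of each of $W_Q,W_K,W_V$ are mutually orthogonal and have norm at most one. The same holds for the columns of $W_O$. All spectral norms are therefore at most one.

\emph{The inputs.} Let $\alpha=(L+1)^{-1/2}$. Choose $\eta\in\{-1,0,1\}^T$ with $\eta_1=1$ and with exactly $\lfloor T/2\rfloor$ entries equal to each of $1$ and $-1$. The input $X_j$ associated with a leaf $j$ has tokens
\[
x_s=\alpha\eta_s\sum_{v\text{ on the path from the root to }j}a_v .
\]
They have norm at most one.

\emph{The computation.} On input $X_j$, the address coordinates never change. A head off the path has zero values and writes nothing. Let $\mu_v$ be the final value of $\ip{b_v}{z_1}$. At the leaf, $\mu_j=\alpha\theta_j$.

Consider an internal node $v$ on the path, with child $v'$ on the path. Since $v'$ is a leaf or has a smaller label, $\ip{b_{v'}}{z_1}$ already equals $\mu_{v'}$ when the head of $v$ acts. The keys vanish in the coordinates of all other children. The scores of this head at the first token are thus $\alpha\mu_{v'}\eta_s$, and
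\[
\mu_v=\alpha\,\phi(\alpha\mu_{v'}),\qquad\phi(x)=\frac{\sum_s\eta_se^{x\eta_s}}{\sum_se^{x\eta_s}} .
\]
The function $\phi$ is odd and continuous, and $|\phi|\le1$. For $0\le x\le1$, we have $\phi(x)\ge\frac23\tanh x\ge x/2$.

It follows that $f(X_j)=\mu_{\rm root}$ is an odd continuous function of $\theta_j$ alone. At $\theta_j=1$ its value is at least $\alpha(\alpha^2/2)^L\ge\gamma_L$. The parameters $\theta_j$ can be chosen independently, so the intermediate value theorem gives the whole cube. Finally, apply \eqref{eq:shatter}.
\end{proof}

Together, the two bounds limit how well one architecture can imitate another.

\begin{corollary}\label{cor:sep}
Let $T\ge2$. Let $\calF'$ be a second class as in Section~\ref{sec:model}, with depth $L'$ and with quantity $\Gamma'\le d$ in \eqref{eq:Gamma}. Suppose that every member of $\calF'$ is uniformly within $\gamma_{L'}/2$ of some member of $\calF$. Then
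\[
\Gamma'\le\big(B\log(3\Gamma')\big)^{C_{L,L'}}\,\Gamma,
\]
where $C_{L,L'}$ depends only on the two depths.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} for $\calF'$ provides $M$ points, with $\Gamma'/(4L'+4)\le M\le\Gamma'$, that $\calF$ must $(\gamma_{L'}/2)$-shatter. Compare \eqref{eq:shatter} with Theorem~\ref{thm:upper} at $n=M$.
\end{proof}

For example, fix $L$ and $B$, and allow $\calF$ arbitrarily many heads of rank $r$. To approximate every single head of rank $r'$, it needs $r^L$ to be at least $r'$, up to powers of $\log r'$. Also, for large $r$ it cannot approximate all networks of depth $L+1$ with $r^L$ heads of the same rank, since these have $\Gamma'=r^{L+1}$. Both statements hold in every dimension $d\ge\Gamma'$.

\subsection{Extension to Normalized Transformers}
A \emph{normalization} is a tokenwise map $z\mapsto\nu(\|z\|_2)z$, where $\nu:[0,\infty)\to[0,B]$ is fixed and $B$-Lipschitz. One example is the projection onto the unit ball used in \cite{Edelman,Trauger,Sakai}. Regularized root mean square normalization is another, with $B$ depending on the regularization.

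Let $\calF_\nu$ be obtained from $\calF$ by inserting at most $2L+1$ normalizations. Each may act on the residual stream or on the input of a branch.

\begin{theorem}\label{thm:norm}
For all $n,T,k$ and all feed-forward widths,
\[
\calR_n(\calF_\nu)\le\big(B\log(3n)\big)^{C_L}\sqrt{\frac{d+\sum_\ell H_\ell r_\ell}n}.
\]
Suppose in addition that the normalizations are projections onto the unit ball, that one immediately precedes the readout, and that $H_1k\ge d\ge2$. Then
\[
\calR_n(\calF_\nu)\ge c_0\min\big\{1,\sqrt{d/n}\big\}.
\]
\end{theorem}

\begin{proof}
A normalization multiplies token norms by at most $B$ and is $B(1+R)$-Lipschitz on the ball of radius $R$. It also commutes with the selection of tokens. After enlarging the radii $R_\ell$, all conclusions of Section~\ref{sec:sens} therefore remain valid.

Repeat the proof of Theorem~\ref{thm:upper}, now freezing every attention branch and every normalization in order of execution. A frozen normalization multiplies each token by a fixed number in $[0,B]$. By Lemma~\ref{lem:calc}(b), this increases $\kappa$ by a factor of at most $2B$. Hence $\kappa\lesssim1$ at every stage, and freezing attention layer $\ell$ has logarithmic cost $\lesssim H_\ell r_\ell/\eps^2$.

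To freeze a normalization, round the function $(i,t)\mapsto\|z_{it}\|_2$ to accuracy $\eps$ and apply $\nu$ to the absolute value of the result. This moves each token by at most $BR\eps$. By Theorem~\ref{thm:scores}(a) with $W=I_d$ and Lemma~\ref{lem:cover}, the logarithmic cost is $\lesssim d/\eps^2$. The final predictions cost $\lesssim1/\eps^2$. Adding these costs and applying \eqref{eq:dudley} proves the upper bound.

For the lower bound, let $e_1,\dots,e_d$ be the standard basis. For $j<d$, let every token of $X_j$ equal $(e_j+e_d)/\sqrt2$. Given signs $\theta_j$, choose the first attention branch so that
\[
W_Q=W_K=0,\qquad W_OW_V=\operatorname{diag}(\theta_1,\dots,\theta_{d-1},0).
\]
This is possible with unit norms because $H_1k\ge d$. Set the other branches to zero and take $w=e_d$. After projection, $f(X_j)$ equals $1/\sqrt2$ if $\theta_j=-1$ and $1/\sqrt5$ if $\theta_j=1$. Thus $d-1$ points are $\frac18$-shattered, and \eqref{eq:shatter} applies.
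\end{proof}

\section{Comparison with Existing Results}

Table~\ref{tab:comparison} lists the number of samples needed for a small constant generalization error, at fixed depth and spectral norms and up to logarithms. The first three rows use the conversions between norms given by Sakai and Imaizumi \cite{Sakai} for normalized single-head blocks with $d\times d$ weights. The row for \cite{Truong} records its rank-dependent entropy estimate for one head. Our rows take $d=Hr$ and $k=r$.

\begin{table}[!t]
\centering
\caption{Sample complexity under spectral norm constraints.}
\label{tab:comparison}
\begin{tabular}{lcccc}
\hline
 & \textbf{Depth} & \textbf{Samples} & \textbf{Dependence on $T$} & \textbf{Matching lower bound}\\
\hline
Edelman et al.\ \cite{Edelman} & any & $d^2$ & logarithmic & --\\
Trauger and Tewari \cite{Trauger} & any & $d^3$ & none & --\\
Sakai and Imaizumi \cite{Sakai} & any & $d^2$ & logarithmic & --\\
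Truong \cite{Truong}, one head & $1$ & $rd$ & none & --\\
Theorem~\ref{thm:norm}, normalized & any & $d$ & none & yes\\
Theorems~\ref{thm:upper} and~\ref{thm:lower} & any & $\min\{d,r^L\}$ & none & yes\\
\hline
\end{tabular}
\end{table}

The bounds of \cite{Trauger,Truong} grow linearly in $H$ because they constrain each head separately and add the resulting complexities. We constrain the stacked matrices. Under this constraint, one layer has sample complexity of order $r$ for any number of heads.

The bound of \cite{Sakai} improves to $rd$ when every weight matrix, including the feed-forward matrices, has rank $r$. We make no such assumption. The dimension-free rank bound of \cite{Li} assumes an entropy estimate of order $r\log(r/\eps^2)$ for linear maps. That estimate cannot hold uniformly in the dimension, since unit linear functionals already $\eps$-shatter $\lfloor\eps^{-2}\rfloor$ orthonormal points.

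The earlier results retain two advantages. They allow ReLU activations, for which a width-independent bound of our kind is impossible \cite{Vardi}. They also have milder dependence on depth: our bounds are polynomial in $B$, but the degree $C_L$ produced by the proof grows exponentially with $L$. Our claims of sharpness concern ranks, head counts, dimension and sample size, at fixed $L$ and $B$.

\section{Conclusion}
For spectrally bounded Transformers with smooth activations, we have identified the sample complexity with the leaf count $\Gamma$, up to logarithms, whenever $d\ge\Gamma$. Head rank limits this quantity even when the number of heads is unbounded. Each layer multiplies it by that layer's rank until the layer runs out of heads. A normalization reads all coordinates at once and introduces a linear dependence on the embedding dimension.

We have not determined whether the logarithms are necessary, the optimal dependence on $B$ and $L$, or the exact complexity when $d$ is much smaller than $\Gamma$. Causal masks are also not treated here.

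\appendices
\section{Proofs of Lemmas~\ref{lem:calc} and~\ref{lem:cover}}\label{app:kappa}

\begin{proof}[Proof of Lemma~\ref{lem:calc}]
For (a), adjoin the zero function to $\calG$. By symmetry of $g$, the expected supremum of $|\ip{g}{c\,\phi(f)}|$ is at most twice that of $\ip{g}{c\,\phi(f)}$. The increments of this process have standard deviation at most $a$ times those of $\ip{g}{cf}$. The Sudakov--Fernique inequality gives the claim.

For (b), the left side is convex in $P$. It therefore suffices to consider matrices whose row $\omega'$ is $\pm\rho(\omega')$ times a coordinate vector. Combine the independent Gaussian variables of all rows that select the same $\omega$. The resulting process has the law of $\ip{g}{c'f}$ for some $c'\in\bbR^\Omega$ with $\|c'\|_2=\|c\rho\|_2$. Put $U=\sup_f|\ip{g}{c'f}|$, so that $\bbE U\le\kappa(\calG)\|c\rho\|_2$. The Gaussian Poincar\'e inequality gives
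\[
\operatorname{Var}U\le\sup_f\|c'f\|_2^2\le\frac\pi2(\bbE U)^2 .
\]
Hence $\bbE U^2\le4(\bbE U)^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
The case $\kappa(\calG)=0$ is trivial, so rescale to $\kappa(\calG)=1/2$. Taking $c$ to be a coordinate vector shows that $\calG\subseteq[-1,1]^\Omega$. If $M$ points are $\gamma$-shattered, taking $c=M^{-1/2}$ on these points gives $\kappa(\calG)\ge\gamma\sqrt{2M/\pi}$. Thus $\fat_\gamma(\calG)\le\gamma^{-2}$.

For $\eps\ge1$, the set $\{0\}$ is a cover. For $N^{-1/2}\le\eps<1$, inequality \eqref{eq:alon} gives $\log\calN_\infty(\calG,\eps)\le C\eps^{-2}\log^2N$. For smaller $\eps$, a coordinate grid gives
\[
\log\calN_\infty(\calG,\eps)\le N\log(3/\eps)\le\eps^{-2}\log(3\sqrt N),
\]
because $\eps^2\log(3/\eps)$ is increasing on $(0,1]$.

To obtain a shrinking $\eps$-cover, take an $(\eps/2)$-cover and replace each element $v$ by $\operatorname{sign}(v)\max\{|v|-\eps/2,0\}$.
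\end{proof}

\section{Proof of Lemma~\ref{lem:length}}\label{app:length}
Let $\tau_1=1$, and let $\tau_2,\dots,\tau_{T_0}$ be independent and uniform in $[T]$. Write $Z_\tau=(z_{\tau_1},\dots,z_{\tau_{T_0}})$. Fix a network and an input $X$. Let $Z$ be the input to one of its attention branches, so that $\|Z\|_{2,\infty}\le R=R_L$. Put $\beta=\beta_L$.

Fix a query position $t$. Let $p^h=\sm(S^h_{t\cdot}(Z))$ and $o_h=\sum_sp^h_sV_hz_s$, and define the stacked vectors
\[
Y_s=\big(Tp^h_s(V_hz_s-o_h)\big)_h,\qquad s\in[T].
\]
Their average is zero. The scores are bounded by $\beta$, so $e^{-2\beta}\le Tp^h_s\le e^{2\beta}$. The proof of \eqref{eq:b} gives $\|(o_h)_h\|_2\le BR(1+\beta)$. Consequently,
\[
\|Y_s\|_2\le D:=e^{2\beta}BR(2+\beta).
\]

Consider position $a$ of the sampled sequence, and condition on $\tau_a=t$. The output of head $h$ at this position differs from $o_h$ by $\sum_bY^h_{\tau_b}\big/\sum_bTp^h_{\tau_b}$. Therefore
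\[
E_a:=\|\Att(Z_\tau)_a-\Att(Z)_{\tau_a}\|_2\le\frac{Be^{2\beta}}{T_0}\Big\|\sum_{b=1}^{T_0}Y_{\tau_b}\Big\|_2 .
\]
Apart from $b=1$ and $b=a$, the summands are conditionally independent and centered. The norm of their sum has fourth moment at most $3T_0^2D^4$, since only paired indices survive in the expansion. Including the two exceptional summands, we obtain $(\bbE E_a^4)^{1/4}\le4Be^{2\beta}DT_0^{-1/2}$. By the choice of $T_0$,
\[
\bbE\max_aE_a\le\Big(\sum_a\bbE E_a^4\Big)^{1/4}\le4B^2R(2+\beta)e^{4\beta}T_0^{-1/4}\le\frac{B^{C_L}}{\sqrt n}.
\]

Tokenwise maps commute with sampling. Propagating the errors of the $L$ attention branches through the Lipschitz bounds of Section~\ref{sec:sens} gives
\[
|f(X)-\bbE_\tau f(X_\tau)|\le B^{C_L}/\sqrt n
\]
for every $f$ and $X$. By Jensen's inequality, for any sample and any signs,
\[
\sup_f\frac1n\sum_i\epsilon_if(X_i)\le\bbE_\tau\sup_f\frac1n\sum_i\epsilon_if\big((X_i)_\tau\big)+\frac{B^{C_L}}{\sqrt n}.
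\]
Taking the expectation over the signs proves the lemma.

\end{document}
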